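# First-Fit Puncturing: Oblivious URLLC Scheduling under Convex eMBB Rate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 5G systems, broadband (eMBB) users are scheduled once per slot, and low-latency (URLLC) traffic punctures their transmissions in each of $M$ minislots. Anand, de Veciana and Shakkottai proved that if every user's relative loss equals the fraction punctured, an oblivious URLLC scheduler achieves the whole eMBB capacity region. For convex losses they used joint optimization over a restricted class of policies.

We work in their model, with flat fading, divisible bandwidth and i.i.d. URLLC demands of mean $\rho$, and allow arbitrary continuous convex losses. Our URLLC scheduler simply fills the band from one edge. With a suitable eMBB scheduler, it achieves exactly the region of all memoryless joint policies. This region contains the earlier one and can exceed it by an unbounded factor. The scheduler can also give all users simultaneously a fraction $1-\varepsilon$ of their rates under any policy, even one that places URLLC traffic non-causally, where
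$$\varepsilon=\min\Big\{\rho,\ \sqrt{\tfrac{\rho}{M(1-\rho)}},\ \big(1-\tfrac1M\big)^M\Big\}.$$
For $M\ge2$ and $\rho\le1-1/M$, no oblivious scheduler improves this worst-case loss by more than an absolute constant factor. Nothing is lost when losses are linear with user-dependent slopes, or when all users share one convex loss.

## I. Introduction

A 5G base station carries enhanced mobile broadband (eMBB) and ultra-reliable low-latency (URLLC) traffic on the same band. It divides the band among eMBB users when a slot begins. URLLC packets cannot wait for the next slot, so they overwrite part of the eMBB transmissions in the next minislot. Each eMBB user then loses rate according to a function $h$ of the fraction of its resources that was punctured.

The URLLC decision has to be made very quickly, so it matters how much it needs to know. Anand, de Veciana and Shakkottai [1, Theorem 1] showed that for $h(x)=x$ it needs to know nothing about the eMBB users: uniformly random placement achieves the capacity region. For convex and threshold losses they found that the two decisions no longer separate. They optimized them jointly over *minislot-homogeneous* policies, which split every demand in fixed proportions [1, Theorems 2–4].

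We show that most of the separation can be recovered. Let URLLC traffic always occupy the lowest frequencies, a rule we call *first-fit*. Low frequencies are then punctured often and high frequencies rarely. The eMBB scheduler controls each user's exposure by choosing where in the band to put that user.

### A. Main Contributions

**Linear Model:** First-fit achieves the full capacity region when the losses are linear with slopes that depend on the user and the channel state. The same holds when all users have a common convex loss (Theorem 1).

**Convex Model:** For arbitrary continuous convex losses, first-fit is exactly optimal among policies whose placement ignores the other demands of the slot (Theorem 2). Our main result is the guarantee $1-\varepsilon$ against all policies (Theorem 3). It does not depend on the number of users, the loss functions or the shape of the demand distribution. For $M\ge2$ and $\rho\le1-1/M$ it is order-optimal among oblivious schedulers (Theorem 4). Minislot-homogeneous policies have no constant-factor guarantee uniform in the load (Theorem 5). For smooth utilities, a gradient scheduler reaches the best point of the first-fit region (Theorem 6).

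**Threshold Model:** For any losses, first-fit reproduces every minislot-homogeneous policy (Theorem 2). It also matches every policy with a fixed allocation over the slot, up to a shift of the thresholds and an additive error that both vanish as $M$ grows (Theorem 7).

### B. Related Work

The closest work is [1]. Pedersen et al. [2] observed in simulations that it helps to puncture robustly coded transmissions first. Later studies consider risk-sensitive objectives [3], channels that vary across frequency [4], and combinations of puncturing and superposition [5]. We know of no earlier guarantee against all causal policies for general convex losses.

Several of our tools come from elsewhere. The reduction to first-fit rests on the comonotone improvement theorem of risk sharing [6], [7]. Replacing an offline decision by its conditional mean given the current arrival is the *independent estimator* of online matching. Tang, Wu and Wu [8] analyze it, also using quadratic minorants, and obtain constants above $1-1/e$ for that problem. Our term $(1-1/M)^M$ follows the standard correlation-gap argument [9], and one case of Lemma 3 is Scarf's bound [10]. Square-root losses for static policies are familiar in revenue management [11]. Here the bound must hold for each user, however steep its loss function is. The online algorithm and its analysis follow [12], [13].

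## II. System Model

**Traffic and channels:** There is a finite set $\mathcal U$ of backlogged eMBB users. Each slot has $M$ minislots, and we normalize the band in each minislot to $[0,1]$. The URLLC demands $D(1),\dots,D(M)$ are i.i.d. copies of a variable $D\in[0,1]$ with mean $\rho\in(0,1)$. The channel state $s$ has law $p_S$ on a finite set and is independent of the demands. Slots are i.i.d. User $u$ has peak rate $\hat r_u^s$. As in [1], fading is flat and bandwidth is arbitrarily divisible.

**Joint policies:** A policy may use a random seed that is independent of the slot's demands. Given the state and the seed, it chooses shares $\phi_{u,m}\ge0$ with $\sum_u\phi_{u,m}=1$. It then places URLLC loads satisfying
$$0\le L_{u,m}\le\phi_{u,m},\qquad \sum_uL_{u,m}=D(m).$$
Let $\phi_u$ and $L_u$ be the averages of these quantities over $m$. User $u$ receives
$$f_u^s(\phi_u,L_u)=\hat r_u^s\,\phi_u\big(1-h_u^s(L_u/\phi_u)\big),$$
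with $f_u^s(0,0)=0$. The loss function $h_u^s:[0,1]\to[0,1]$ is nondecreasing. A *convex loss* always means a continuous convex one, in which case $f_u^s$ is jointly concave.

**Capacity regions:** The region of a class of policies is the closed convex hull of the nonnegative vectors dominated by its mean rate vectors. The classes differ in which demands the placement may use.

- *Non-causal*, $\mathcal C^{NC}$: $L_{u,m}$ may depend on all demands of the slot.
- *Causal*, $\mathcal C$: it may depend on $D(1),\dots,D(m)$.
- *Memoryless*, $\mathcal C^{ML}$: it may depend on $D(m)$ only, through a rule that may vary with $m$.
- *Minislot-homogeneous*, $\mathcal C^{H,\delta}$: this class is defined when $D\le1-\delta$ for some $\delta\in(0,1)$. Here $\phi_{u,m}=\phi_u$ and $L_{u,m}=\gamma_uD(m)$, where $\gamma$ is a probability vector with $(1-\delta)\gamma\le\phi$.

**First-fit placement:** An eMBB *map* is a family of measurable functions $\theta_u:[0,1]\to[0,1]$ with $\sum_u\theta_u=1$. The value $\theta_u(y)$ is the fraction of subcarriers at frequency $y$ given to user $u$ throughout the slot. First-fit punctures $[0,D(m)]$ in minislot $m$, so
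$$\phi_u=\int_0^1\theta_u(y)\,dy,\qquad L_{u,m}=\int_0^{D(m)}\theta_u(y)\,dy.$$
Let $\mathcal C^{FF}$ be the region obtained from state-dependent maps. Then
$$\mathcal C^{FF}\subseteq\mathcal C^{ML}\subseteq\mathcal C\subseteq\mathcal C^{NC}.$$

## III. Linear Model with Unequal Slopes

### A. Characterization of the capacity region

**Theorem 1.** *Suppose that in each state $s$, either $h_u^s(x)=k_u^sx$ for all $u$ with arbitrary $k_u^s\in[0,1]$, or all users have the same convex loss. Then $\mathcal C^{FF}=\mathcal C=\mathcal C^{NC}$.*

The proof is in Appendix B. The model of [1, Theorem 1] is the case $k_u^s=1$. With unequal slopes, random placement can be strictly suboptimal, as Section VI shows.

### B. Weighted rate maximization

For linear losses and weights $w_u\ge0$, the weighted mean rate of a map in state $s$ is
$$\int_0^1\sum_u\theta_u(y)\,w_u\hat r_u^s\big(1-k_u^sP(D>y)\big)\,dy.$$
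An optimal eMBB scheduler therefore gives each frequency to the user with the largest coefficient.

## IV. Convex Model

### A. Characterization of the first-fit region

**Theorem 2.**

*(a) For arbitrary losses, if $D\le1-\delta$, every minislot-homogeneous policy has the same shares and loads as first-fit with some map. Hence $\mathcal C^{H,\delta}\subseteq\mathcal C^{FF}$.*

*(b) For convex losses, $\mathcal C^{FF}=\mathcal C^{ML}$.*

The proof is in Appendix C. Thus, under convex losses, knowledge of the eMBB users helps a URLLC scheduler only if it also uses the demands of other minislots.

### B. Comparison with all policies

Define
$$\tau=\sqrt{\frac{\rho}{M(1-\rho)}},\qquad \varepsilon=\min\big\{\rho,\ \tau,\ (1-1/M)^M\big\}.$$

**Theorem 3.** *For every $M\ge1$, every demand law with mean $\rho$, and all convex losses,*
$$(1-\varepsilon)\,\mathcal C^{NC}\subseteq\mathcal C^{FF}.$$

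The proof is in Appendix D.

**Remarks:** **(i)** The factor always exceeds $1-1/e$. It equals one for $M=1$, and tends to one as $M(1-\rho)\to\infty$.

**(ii)** The proof first replaces a given policy by a memoryless one with the same mean loads. This alone can hurt a user who is left with very few unpunctured resources. We therefore add a user-specific amount of evenly punctured bandwidth to each allocation, and show that the total added is small.

### C. Optimality among oblivious schedulers

**Definition 1.** An *oblivious* URLLC scheduler chooses puncturing profiles $a_m:[0,1]\to[0,1]$ with $\int a_m=D(m)$. They may depend on the demand law, all demands of the slot and the seed. They may not depend on channel states, peak rates, losses, utilities or eMBB allocations. The eMBB scheduler sees the seed and may choose a different map for each minislot, giving $\phi_{u,m}=\int\theta_{u,m}$ and $L_{u,m}=\int\theta_{u,m}a_m$.

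**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. For all $M\ge2$ and $0<\rho\le1-1/M$, there are a demand law with mean $\rho$ and two systems, each with two users, one state and convex losses, such that every oblivious scheduler achieves in one of them at most*
$$1-c_1\min\{\rho,\tau\}$$
*times the largest causal sum rate, whatever eMBB scheduler is used.*

The proof is in Appendix E. In this range, Theorems 3 and 4 show that the worst-case relative cost of obliviousness is $\Theta(\min\{\rho,\tau\})$, and that first-fit attains this order.

### D. Comparison with minislot-homogeneous policies

For a system with peak demand $1-\delta$, let $\lambda$ be the largest sum rate in $\mathcal C^{H,\delta}$ divided by the largest sum rate in $\mathcal C^{FF}$.

**Theorem 5.** *Fix $M\ge1$ and $\eta>0$.*

*(a) For every $\rho\in(0,1)$, some two-user system with load $\rho$ and linear losses has $\lambda\le1/(1+\rho)+\eta$.*

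*(b) Some system with convex losses has $\lambda\le\eta$.*

The proof is in Appendix F. Both constructions use a small $\delta$, and the second uses many users and a load close to one. Part (a) is consistent with [1, Theorem 5], whose competing policies fix their splitting proportions before seeing the current demand.

### E. Online algorithm

Let $r_{\max}=\max_{u,s}\hat r_u^s$. Suppose each utility $U_u$ is nondecreasing and strictly concave, with a $\Lambda$-Lipschitz derivative on $[0,r_{\max}]$. Put $U(\mathbf c)=\sum_uU_u(c_u)$. As in [1], the demand law is known, while $p_S$ need not be. Let $g_u^s(\theta)$ be the mean rate of user $u$ under map $\theta$ in state $s$. For convex losses it is concave in $\theta$.

**The URLLC scheduler:** Use first-fit.

**The eMBB scheduler:** Let $\overline{\mathbf R}(n)$ be the average rate vector received in the first $n$ slots, with $\overline{\mathbf R}(0)=0$. In slot $n$, observe $s$ and choose a map maximizing
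$$\sum_uU_u'\big(\overline R_u(n-1)\big)\,g_u^s(\theta).$$

**Theorem 6.** *For convex losses and utilities as above, $\overline{\mathbf R}(n)$ converges almost surely to the maximizer $\mathbf c^*$ of $U$ on $\mathcal C^{FF}$, and*
$$E\,U(\overline{\mathbf R}(n))\ge U(\mathbf c^*)-\Lambda r_{\max}^2\frac{1+\ln n}{n}.$$

The proof is in Appendix G. By Theorem 2, the limiting utility is at least that of the joint scheduler of [1, Theorem 4]. By Theorem 3, it is at least $U((1-\varepsilon)\mathbf c)$ for every $\mathbf c\in\mathcal C^{NC}$.

## V. Threshold Model and General Losses

We now drop convexity. The loss may also depend on the share $\phi_u$, as the thresholds in [1] do. Theorem 2(a) still applies, because it preserves shares and loads.

For $\eta>0$, replace every loss $h(x)$ by $h(\min\{x+\eta,1\})$. In the threshold model this lowers each relative threshold by $\eta$. Let $\mathcal C_\eta$ be the resulting region of non-causal policies with $\phi_{u,m}=\phi_u$ for all $m$. Let $\mathcal C^{\mathrm{peak}}$ be the region when all losses are zero.

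**Theorem 7.** *For arbitrary nondecreasing losses and every $\eta>0$,*
$$\mathcal C_\eta\subseteq\mathcal C^{FF}+4e^{-M\eta^2/2}\,\mathcal C^{\mathrm{peak}}.$$

The proof is in Appendix H. For example, the shift $\eta=\sqrt{2\ln M/M}$ makes the error coefficient $4/M$.

## VI. A Numerical Example

Let $D=0.4$ with probability $0.8$ and $D=0.9$ otherwise, so $\rho=0.5$ and $\delta=0.1$. User 1 has peak rate $1$ and loss $h(x)=x$. User 2 has peak rate $0.5$ and no loss.

For every $M$, random placement gives sum rate $0.5$. The best minislot-homogeneous policy gives $0.55$, by (6) in Appendix F. First-fit, with $[0,0.4]$ assigned to user 2 and the rest to user 1, gives $0.7$. By Section III, no non-causal policy does better.

## VII. Conclusion

Under convex losses and i.i.d. demands, a URLLC scheduler that fills the band from one edge matches every memoryless joint scheduler. For $M\ge2$ and $\rho\le1-1/M$, its worst-case loss against unrestricted policies has the smallest order possible for an oblivious scheduler. We have not determined the sharp constants, the order for $\rho>1-1/M$, or an efficient exactly optimal causal policy for general convex losses.

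## Appendix

### A. Preliminary Lemmas

Each region is closed and convex, and is the $p_S$-weighted sum of its single-state regions. To prove an inclusion, we may therefore fix the state and condition on the seed. We drop $s$ and ignore users with zero share. Since regions are downward closed, an inclusion can also be checked by comparing maximal weighted sum rates for all nonnegative weights.

Write $X\le_{cx}Y$ if $E\psi(X)\le E\psi(Y)$ for all continuous convex $\psi$. We use the following published result.

**Comonotone improvement theorem** [6], [7]. *If $X_1,\dots,X_n$ are bounded random variables with sum $X$, there are nondecreasing functions $\chi_i:\mathbb R\to\mathbb R$ with $\sum_i\chi_i(x)=x$ for all $x$ and $\chi_i(X)\le_{cx}X_i$ for all $i$.*

A *splitting rule* for a probability vector $(\phi_u)$ is a family of functions $\ell_u$ with $0\le\ell_u(D)\le\phi_u$ and $\sum_u\ell_u(D)=D$ almost surely. It defines the policy $\phi_{u,m}=\phi_u$, $L_{u,m}=\ell_u(D(m))$.

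**Lemma 1.** *Let $(\phi_u)$ be a probability vector, let $0\le X_u\le\phi_u$, and put $X=\sum_uX_u$. There is a map with $\int_0^1\theta_u=\phi_u$ and $\int_0^X\theta_u\le_{cx}X_u$ for all $u$. Consequently, for convex losses, the mean rate vector of every splitting rule lies in $\mathcal C^{FF}$.*

*Proof.* Take $\chi_u$ from the theorem. These functions are nondecreasing and sum to the identity, so each is 1-Lipschitz. Let $a$ and $b$ be the smallest and largest points in the support of $X$. Convex order forces $0\le\chi_u(X)\le\phi_u$ almost surely. Hence $\chi_u(a)\ge0$ and $\chi_u(b)\le\phi_u$. Omitting empty intervals, set
$$\theta_u(y)=\begin{cases}\chi_u(a)/a,&0<y<a,\\ \chi_u'(y),&a<y<b,\\ (\phi_u-\chi_u(b))/(1-b),&b<y<1.\end{cases}$$
These functions are nonnegative and sum to one almost everywhere. Also $\int_0^1\theta_u=\phi_u$ and $\int_0^X\theta_u=\chi_u(X)$.

For the last claim, take $X_u=\ell_u(D)$. Convex order is preserved by sums of independent variables, as one sees by replacing one summand at a time. So each user's total load under first-fit is smaller in convex order, with the same share. Its mean rate is therefore at least as large. ∎

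**Lemma 2.** *If $\ell_1,\dots,\ell_M$ are bounded measurable functions with average $\ell$, then $\sum_m\ell(D(m))\le_{cx}\sum_m\ell_m(D(m))$.*

*Proof.* With indices modulo $M$, the $M$ variables $\sum_m\ell_{m+j}(D(m))$ have the same law. Their average over $j$ is $\sum_m\ell(D(m))$. Apply Jensen's inequality. ∎

Given a non-causal policy with fixed seed, define its *averaged rule* by
$$\ell_u(d)=\frac1M\sum_mE[L_{u,m}\mid D(m)=d].\tag{1}$$
This is a splitting rule for the average shares $\phi_u$, and $E\ell_u(D)=EL_u$.

Finally, put $G_u(z)=\hat r_u(1-h_u(1-z))$. This is the rate per unit share when a fraction $z$ is unpunctured. For a convex loss, $G_u$ is continuous, concave, nondecreasing and nonnegative. Every function with these properties arises from some peak rate and convex loss.

### B. Proof of Theorem 1

With linear losses, mean rates depend only on shares and mean loads. The averaged rule (1) preserves both, so Lemma 1 gives $\mathcal C^{NC}\subseteq\mathcal C^{FF}$.

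With a common convex loss $h$, fix weights $w_u\ge0$ and put $W=\max_uw_u\hat r_u$. Since $1-h\ge0$, Jensen's inequality gives, on every sample path,
$$\sum_uw_uf_u\le W\sum_u\phi_u\big(1-h(L_u/\phi_u)\big)\le W\Big(1-h\Big(\frac1M\sum_mD(m)\Big)\Big).$$
Giving the whole band to a user attaining $W$ achieves equality. ∎

### C. Proof of Theorem 2

For (a), take $\theta_u=\gamma_u$ on $[0,1-\delta]$ and $\theta_u=(\phi_u-(1-\delta)\gamma_u)/\delta$ on the rest of the band. This is a map with shares $\phi_u$ and loads $\gamma_uD(m)$.

For (b), a memoryless policy with fixed seed has $L_{u,m}=\ell_{u,m}(D(m))$. By Lemma 2, its averaged rule gives every user at least the same mean rate. Lemma 1 then gives $\mathcal C^{ML}\subseteq\mathcal C^{FF}$. The reverse inclusion holds because first-fit is memoryless. ∎

### D. Proof of Theorem 3

We need one moment inequality.

**Lemma 3.** *Let $\mu,q,\kappa>0$. If $W\ge0$ has mean $a=\mu+\kappa q$ and variance at most $\kappa^2qa$, then $E\min\{(1+\kappa)\mu,W\}\ge\mu$.*

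*Proof.* Put $b=(1+\kappa)\mu$. If $a\le2\mu$, then
$$E(b-W)^2\le\kappa^2(\mu-q)^2+2\kappa^2q\mu\le\kappa^2(\mu+q)^2.$$
Since $a+b=2\mu+\kappa(\mu+q)$, we get $E\min\{b,W\}=\frac12(a+b-E|b-W|)\ge\mu$.

If $a>2\mu$, put $c=(1+\kappa)a\ge2b$. For $w\ge0$, the quantity $b(2w/c-w^2/c^2)$ is at most $b$ and at most $w$. Since $\kappa q\le a$, we have $EW^2\le(1+\kappa)a^2$. Hence
$$E\min\{b,W\}\ge b\Big(\frac2{1+\kappa}-\frac1{1+\kappa}\Big)=\mu.\qquad∎$$

Fix a non-causal policy, and let $\ell_u$ be its averaged rule. Put
$$q=1-\rho,\qquad Z_u=1-\frac{L_u}{\phi_u},\qquad z_u(d)=1-\frac{\ell_u(d)}{\phi_u},\qquad \mu_u=EZ_u=Ez_u(D).$$
The policy's mean rates $c_u$ satisfy
$$c_u=\phi_uEG_u(Z_u)\le\phi_uG_u(\mu_u),\qquad\text{and}\qquad\sum_u\phi_u(1-\mu_u)=\rho.\tag{2}$$
By Lemma 1, it suffices to give a splitting rule for each of the three terms in $\varepsilon$.

*1) The term $\rho$.* Split each demand in proportion to the shares. Since $G_u(z)\ge zG_u(1)$, user $u$ receives at least $q\phi_uG_u(1)\ge qc_u$.

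*2) The term $\tau$.* Let $\kappa_u$ be the positive root of
$$Mq\kappa_u^2=1-\mu_u+\rho\kappa_u,\tag{3}$$
and put $\bar\kappa=\sum_u\phi_u\kappa_u$. Give user $u$ the share $\phi_u(1+\kappa_u)/(1+\bar\kappa)$. When the demand is $d$, leave unpunctured the amount
$$\frac{\phi_u\big(z_u(d)+\kappa_u(1-d)\big)}{1+\bar\kappa}$$
of this share. Each amount lies between zero and the share, and the amounts sum to $1-d$. So this is a splitting rule.

The unpunctured fraction of user $u$ over the slot is $W_u/(1+\kappa_u)$, where
$$W_u=\frac1M\sum_m\big[z_u(D(m))+\kappa_u(1-D(m))\big].$$
The summands are i.i.d., lie in $[0,1+\kappa_u]$, and have mean $a_u=\mu_u+\kappa_uq$. By (3),
$$\operatorname{Var}W_u\le\frac{a_u(1+\kappa_u-a_u)}M=\kappa_u^2qa_u.$$
If $\mu_u>0$, then $G_u(z)\ge G_u(\mu_u)\min\{1,z/\mu_u\}$. By Lemma 3 and (2), the new mean rate is at least
$$\frac{\phi_uG_u(\mu_u)}{(1+\bar\kappa)\mu_u}\,E\min\{(1+\kappa_u)\mu_u,W_u\}\ge\frac{c_u}{1+\bar\kappa}.$$
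If $\mu_u=0$, the same final bound follows from $G_u\ge G_u(0)$.

Multiply (3) by $\phi_u$ and sum over $u$. Jensen's inequality and (2) give $Mq\bar\kappa^2\le\rho(1+\bar\kappa)$. Thus $\bar\kappa/(1+\bar\kappa)\le\tau$, that is, $1/(1+\bar\kappa)\ge1-\tau$.

*3) The term $(1-1/M)^M$.* Use the averaged rule itself. Its unpunctured fraction is $\bar Z_u=\frac1M\sum_mz_u(D(m))$. Fix $t>0$ and put $\pi=E\min\{1,z_u(D)/(Mt)\}$.

Write $Z_u=\sum_mZ_{u,m}$, where $Z_{u,m}=(\phi_{u,m}-L_{u,m})/(M\phi_u)\ge0$. Then $z_u(d)=\sum_mE[Z_{u,m}\mid D(m)=d]$. Jensen's inequality, first given $D(m)$ and then over $m$, yields
$$E\min\{1,Z_u/t\}\le\min\Big\{1,\sum_mE\min\{1,Z_{u,m}/t\}\Big\}\le\min\{1,M\pi\}.$$
For $x_m\ge0$ we have $\min\{1,\sum_mx_m\}\ge1-\prod_m(1-\min\{1,x_m\})$. By independence,
$$E\min\{1,\bar Z_u/t\}\ge1-(1-\pi)^M\ge\big(1-(1-1/M)^M\big)\min\{1,M\pi\}.$$
The last step holds because $1-(1-\pi)^M$ is concave and increasing in $\pi$ and vanishes at zero.

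Finally, $G_u(z)=G_u(0)+\int_{(0,1]}\min\{z,t\}\,\omega(dt)$ for a nonnegative measure $\omega$. Integrating the comparison above gives
$$EG_u(\bar Z_u)\ge\big(1-(1-1/M)^M\big)EG_u(Z_u).\qquad∎$$

### E. Proof of Theorem 4

One system will force an oblivious scheduler to be nearly memoryless. The other will reward memory. We first need an estimate for binomial variables.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, for $M\ge2$, $1/M\le p\le2/3$, $N\sim\mathrm{Bin}(M,p)$ and $k=\lfloor Mp\rfloor$,*
$$\Gamma:=\min_{\alpha\in[0,1]}E\big[|\alpha N-k|\,\mathbf 1\{N\ge k\}\big]\ge c_0\sqrt{Mp}.$$

*Proof.* Note that $1\le k\le M-1$. Let $N'$ be an independent copy of $N$. The identity $N(\alpha N'-k)-N'(\alpha N-k)=k(N'-N)$ gives
$$2\Gamma\ge E\Big[\frac{k|N-N'|}{\max\{N,N'\}}\,\mathbf 1\{N,N'\ge k\}\Big].\tag{4}$$
Suppose $\Gamma/\sqrt{Mp}\to0$ along some sequence of parameters. After passing to a subsequence, one of two cases holds.

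First suppose $Mp\to\infty$. Put $v=\sqrt{Mp(1-p)}\ge\sqrt{Mp/3}$. By the central limit theorem, the event
$$\{k\le N\le k+v,\quad k+2v\le N'\le k+3v\}$$
has probability bounded away from zero. On it, the integrand in (4) is at least $kv/(k+3v)\sim v$. This is a contradiction.

Otherwise $Mp$ converges, $k$ is fixed, and $M$ is either fixed or tends to infinity. The limit law of $N$ is then binomial or Poisson, and gives positive mass to both $k$ and $k+1$. When $N=k$ and $N'=k+1$, the integrand is at least $1/2$. This is again a contradiction. ∎

*1) The demand law.* Put
$$\nu=\min\{\rho,1-\rho\},\qquad p=\max\{4\nu/3,\,1/M\},\qquad d=\nu/p,\qquad\beta=\min\{d,1-d\}.$$
Then $1/M\le p\le2/3$, $d\le3/4$ and $\beta\ge d/3$. Let $\xi_m$ be i.i.d. Bernoulli$(p)$, and let $N=\sum_m\xi_m$.

- If $\rho\le1/2$, take $D(m)=d\xi_m$ and call punctured resources *marked*. Set $A=1$ and $\sigma=-1$.
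- If $\rho>1/2$, take $D(m)=1-d\xi_m$ and call unpunctured resources *marked*. Set $A=p/2$ and $\sigma=1$. Here $p=4\nu/3$, because $\nu\ge1/M$.

In both cases $ED=\rho$, and the marked amount in minislot $m$ is $d\xi_m$.

*2) The two systems.* With $k$ as in Lemma 4, put $t=k/M\le p$ and
$$\Delta=\min_{\alpha\in[0,1]}E|\alpha N/M-t|\le t.$$
On $\{N<k\}$ we have $|\alpha N-k|\ge k-N$, so
$$\Delta\ge E(t-N/M)^++\Gamma/M.\tag{5}$$
A user with marked fraction $x$ has rate $A+\sigma x/2+H(x)/2$ per unit share, where $H$ is as follows.

| | User 1 | User 2 |
|---|---|---|
| System I | $-\lvert x-t\rvert$ | $-\Delta$ |
| System II | $x-p/2$ | $p/2-x$ |

All four rate functions are continuous, concave, nonnegative, and nondecreasing in the unpunctured fraction. They therefore define convex losses. Let $x_u$ be the marked fraction of user $u$, and put $B=A+\sigma\nu/2$. Every policy with fixed seed has mean sum rate
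$$B+\tfrac12\sum_u\phi_uEH_u(x_u).$$

*3) Causal policies.* In System I, give user 1 the share $\beta$. Mark all of this share in the first $k$ minislots with $\xi_m=1$, and put all other marks on user 2. This is feasible because $\beta\le d\le1-\beta$. Then $x_1=\min\{N/M,t\}$, so by (5) the sum rate $V_{\rm I}$ satisfies
$$B-\frac\Delta2+\frac{\beta\Gamma}{2M}\le V_{\rm I}\le B.$$
In System II, give user 1 the share $d$ and all the marks. The sum rate is $V_{\rm II}=B+p/4$.

If $\rho\le1/2$ then $B+p/4\le7/6$, and otherwise $B+p/4=3\nu/2$. Hence both $V_{\rm I}$ and $V_{\rm II}$ are at most $3(1-\rho)$.

*4) Oblivious schedulers.* Fix the seed. Let $b_m(y)$ be the marked fraction at frequency $y$, which is $a_m(y)$ or $1-a_m(y)$. It is the same in both systems, and $0\le b_m\le\xi_m$ almost everywhere. Put
$$\pi_m(y)=Eb_m(y),\qquad T_m=\{y:\pi_m(y)>p/2\},\qquad \eta=\frac1M\sum_m\int\min\{\pi_m,p-\pi_m\}.$$

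In System II, the sum rate is
$$B+\frac1{2M}\sum_m\int(\theta_{1,m}-\theta_{2,m})\Big(\pi_m-\frac p2\Big)\le B+\frac1{2M}\sum_m\int\Big|\pi_m-\frac p2\Big|=V_{\rm II}-\frac\eta2.$$

For System I, observe that
$$E\big|b_m(y)-\xi_m\mathbf 1_{T_m}(y)\big|=\min\{\pi_m(y),p-\pi_m(y)\}.$$
Thus $\phi_1x_1$ is within $\eta$, in $L^1$, of $\frac1M\sum_m\xi_m\int_{T_m}\theta_{1,m}$. The average over $m$ of the coefficients $\int_{T_m}\theta_{1,m}$ equals $\alpha\phi_1$ for some $\alpha\in[0,1]$. By Lemma 2,
$$\phi_1E|x_1-t|\ge\phi_1E|\alpha N/M-t|-\eta\ge\phi_1\Delta-\eta.$$
The sum rate in System I is therefore at most
$$B-\frac\Delta2+\frac\eta2\le V_{\rm I}-\frac{\beta\Gamma}{2M}+\frac\eta2.$$

*5) Conclusion.* The two shortfalls add up to at least $\beta\Gamma/(2M)$, and this remains true after averaging over the seed. So one of them is at least
$$\frac{\beta\Gamma}{4M}\ge\frac{c_0\nu}{12\sqrt{Mp}}\ge\frac{c_0}{24}\min\{\nu,\sqrt{\nu/M}\}\ge\frac{c_0}{24}(1-\rho)\min\{\rho,\tau\}.$$
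Since $V_{\rm I},V_{\rm II}\le3(1-\rho)$, the theorem holds with $c_1=c_0/72$. ∎

### F. Proof of Theorem 5

*(a)* For small $\delta$, let $D=1-\delta$ with probability $\delta$, and $D=d_0:=\rho/(1-\delta)-\delta$ otherwise. Then $ED=\rho$. Take $\hat r_1=1$, $h_1(x)=x$, $\hat r_2=1-\rho$ and $h_2=0$. A minislot-homogeneous policy has sum rate
$$1-\rho+\rho(\gamma_2-\phi_2)\le1-\rho+\rho\delta,\tag{6}$$
with equality for $\gamma_2=1$ and $\phi_2=1-\delta$. First-fit, with $[0,d_0]$ given to user 2 and the rest to user 1, has sum rate $(1-\rho)(1+d_0)$. Let $\delta\to0$.

*(b)* Take $K\ge2$ users, and for $k=1,\dots,K$ put
$$p_k=\frac{(2K)^{-k}}M,\qquad y_k=(4K)^{k-K-1},\qquad t_k=\frac{Ky_k}M,\qquad v_k=\frac1{p_ky_k}.$$
Let $Y=y_k$ with probability $p_k$, and $Y=0$ otherwise. Set $D=1-\delta-Y$ with $\delta\le1/2$, and $G_k(z)=v_k\min\{z,t_k\}$. Write $\bar Y$ for the average of $Y(1),\dots,Y(M)$.

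A minislot-homogeneous policy leaves user $k$ the unpunctured amount $e_k+\gamma_k\bar Y$. Here $e_k=\phi_k-(1-\delta)\gamma_k\ge0$ and $\sum_ke_k=\delta$. The user's mean rate is thus at most
$$v_ke_k+\frac{\phi_k}{1-\delta}\,v_kE\min\{t_k,\bar Y\}.$$
By subadditivity of $\min\{t_k,\cdot\}$,
$$v_kE\min\{t_k,\bar Y\}\le v_kE\min\{Ky_k,Y\}\le\sum_{j\le k}2^{j-k}+K\sum_{j>k}(2K)^{k-j}\le3.$$
For small enough $\delta$, the sum rate is therefore at most $4$.

Now give every user the share $1/K$. In each minislot, leave user $k$ the unpunctured amount $\delta/K+y_k\mathbf 1\{Y=y_k\}$. This is a splitting rule. If some minislot has $Y=y_k$, then the unpunctured fraction of user $k$ is at least $t_k$. Its mean rate is therefore at least
$$\frac{1-(1-p_k)^M}{Mp_k}\ge\frac12.$$
By Lemma 1, first-fit achieves sum rate at least $K/2$. Hence $\lambda\le8/K$, and we take $K\ge8/\eta$. ∎

### G. Proof of Theorem 6

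Maps form a weakly compact subset of $L^2([0,1])^{\mathcal U}$. Weak convergence implies pointwise convergence of $\int_0^d\theta_u$, so $g_u^s$ is weakly continuous on this set by bounded convergence. The scheduler's maximum is therefore attained, and we break ties measurably.

Let $\mathbf R(n)$ be the rate vector in slot $n$, and let $\mathbf c(n)\in\mathcal C^{FF}$ be its conditional mean given the earlier slots. Put
$$\mathbf w_n=\nabla U(\overline{\mathbf R}(n-1)),\qquad e_n=U(\mathbf c^*)-U(\overline{\mathbf R}(n)),\qquad \zeta_n=\mathbf w_n\cdot(\mathbf R(n)-\mathbf c(n)).$$
The choice of map and the concavity of $U$ give
$$\mathbf w_n\cdot\big(\mathbf c(n)-\overline{\mathbf R}(n-1)\big)\ge\mathbf w_n\cdot\big(\mathbf c^*-\overline{\mathbf R}(n-1)\big)\ge e_{n-1}.$$
Rate vectors are nonnegative with sum at most $r_{\max}$, so $\|\mathbf R(n)-\overline{\mathbf R}(n-1)\|^2\le2r_{\max}^2$. Smoothness of $U$ now gives
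$$ne_n\le(n-1)e_{n-1}+\Lambda r_{\max}^2/n-\zeta_n.$$
Summing and taking expectations proves the stated bound.

The $\zeta_n$ are bounded martingale differences, so the martingale strong law gives $\limsup e_n\le0$ almost surely. Applied to $\mathbf R(n)-\mathbf c(n)$, it also shows that every limit point of $\overline{\mathbf R}(n)$ lies in $\mathcal C^{FF}$. By strict concavity, the only limit point is $\mathbf c^*$. ∎

### H. Proof of Theorem 7

Fix a non-causal policy with $\phi_{u,m}=\phi_u$. Fix weights $w_u\ge0$, and put $W=\max_uw_u\hat r_u$. For a demand vector $\mathbf d$, let $\Phi(\mathbf d)\le W$ be the policy's weighted rate under the shifted losses, and let
$$F_{\mathbf d}(y)=\frac1M\#\{m:d(m)>y\}.$$
Under first-fit with map $\theta$, these demands put the load $\int\theta_uF_{\mathbf d}$ on user $u$.

Fix $\mathbf d$. Apply the first part of Lemma 1 to $X_u=L_{u,J}(\mathbf d)$, where $J$ is a uniformly random minislot. Since convex order preserves means, this gives a map with shares $\phi_u$ and $\int\theta_uF_{\mathbf d}=L_u(\mathbf d)$.

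Run this map on a fresh demand vector $\mathbf D$. If $\|F_{\mathbf D}-F_{\mathbf d}\|_\infty\le\eta$, every user's load is at most $L_u(\mathbf d)+\eta\phi_u$. The weighted rate is then at least $\Phi(\mathbf d)$. Hence
$$\max_{\mathbf c\in\mathcal C^{FF}}\mathbf w\cdot\mathbf c\ge\Phi(\mathbf d)-W\,P\big(\|F_{\mathbf D}-F_{\mathbf d}\|_\infty>\eta\big).$$

Now average over $\mathbf d$, drawn as an independent copy of $\mathbf D$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that
$$P\Big(\sup_y|F_{\mathbf D}(y)-P(D>y)|>x\Big)\le2e^{-2Mx^2}.$$
Applying it to both samples with $x=\eta/2$ gives
$$E\Phi\le\max_{\mathbf c\in\mathcal C^{FF}}\mathbf w\cdot\mathbf c+4e^{-M\eta^2/2}\,W.$$
Since $W$ is the largest weighted rate in $\mathcal C^{\mathrm{peak}}$, the inclusion follows. ∎
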